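# Beyond Local SGD: Nearly Tight Communication Bounds under Unbalanced Curvatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD can synchronize rarely when the negative curvature of the loss is mild. However, this is a sufficient condition for one algorithm, and it does not tell how much communication the problem itself requires. In this paper, we study workers that each draw $\tau$ i.i.d. losses per round, every loss having curvature between $-L^-$ and $L^+$, where $0<L^-\le L^+$. We show that reaching gradient norm $\epsilon$ from an initial gap $\Delta$ takes on the order of
$$\frac{\Delta}{\epsilon^2}\sqrt{\frac{L^+L^-}{\tau}}$$
rounds. This is tight up to constants when $\tau$ exceeds $L^+/L^-$ by a logarithmic factor, and up to one logarithm otherwise. It holds for small $\epsilon$, many workers, high dimension, and gradient variance above a threshold independent of $\epsilon$. The lower bound uses no oracle or span assumption. Workers may inspect their losses completely, compute without limit, and send or remember a number of bits exponential in a power of the dimension. First-order methods attain the upper bound.

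## 1. Introduction

Periodic communication is the standard way to train one model on many workers. Hu et al. (2023) observed that positive and negative curvature constrain it differently. Their analysis of Local SGD requires $\gamma L^+=\mathcal O(1)$ for the step size and $\gamma L^-\tau=\mathcal O(1)$ for the period. They also gave evidence that $L^-\ll L^+$ in neural networks, and concluded that negative curvature determines the minimum communication frequency.

A statement about the minimum needs a lower bound for all methods. Divergence between copies of a model only obstructs averaging. A different method could use gradient corrections, solve local problems exactly, or exchange Hessians and other large summaries.

In this paper, we prove such a lower bound and nearly match it. The data are identically distributed, and the curvature bounds hold for each sampled loss. Suppose that a method reaches accuracy $\epsilon$ after $K$ samples per worker. Call $\gamma=\Delta/(K\epsilon^2)$ its *effective step size*, since gradient descent with this step size has the same guarantee up to a constant. For small $\epsilon$, many workers, high dimension and sufficiently noisy data, the optimal trade-off is
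$$\frac1\tau\asymp\gamma^2L^+L^-. \tag{1}$$
This holds up to constants for long periods and up to a squared logarithm in general. At a given speed, the minimum communication frequency is therefore proportional to the negative curvature. At $\gamma=1/L^+$, Eq. (1) gives the period $L^+/L^-$ allowed by Hu et al. At smaller $\gamma$, the optimal period is longer than theirs by a factor $1/(\gamma L^+)$.

Our main contribution is the lower bound. We hide a chain of directions inside the sampled losses, and show that one round uncovers essentially one link of it. The difficulty is that each loss must conceal the chain from a worker who sees all of it, while obeying both curvature bounds. We use zero-mean noise for long periods and random convex sets for short periods. For long periods, the optimal number of rounds is smaller than the number $L^-\Delta/\epsilon^2$ of convex proximal subproblems, so the bound cannot come from charging rounds to each subproblem.

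## 2. Related Works

**Communication lower bounds.** Arjevani & Shamir (2015) bound the number of rounds in convex optimization under a structural assumption on the algorithm. They note that their bounds do not cover randomly partitioned data, and they ask for multi-round bounds without structural assumptions. Woodworth et al. (2021) treat identical data for convex objectives and a stochastic gradient oracle. Vempala et al. (2020) allow general protocols, but count total bits for linear problems. We bound rounds for general protocols on i.i.d. nonconvex losses.

**Local variance reduction.** Murata & Suzuki (2021) and Patel et al. (2022) combine local steps with recursive gradient estimates. With identical data and a symmetric smoothness constant $L$, the optimization term of Patel et al. after $T$ rounds is $L\Delta/(T\sqrt\tau)$. Their lower bound, for zero-respecting methods, has $L\Delta/(T\tau)$. We show that $\sqrt\tau$ is correct for sufficiently noisy data, and that $L$ becomes $\sqrt{L^+L^-}$ under sample-wise curvature bounds.

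**Weakly convex optimization.** With exact gradients, $\mathcal O(\sqrt{L^+L^-}\Delta/\epsilon^2)$ evaluations suffice (Lan et al., 2023). Lan & Yang (2019) and Condat & Richtárik (2025) exploit separate curvatures in finite sums. The span-based lower bound of Zhou & Gu (2019) for individually smooth components stops growing once there are more than $L^+/L^-$ components. That is the analogue of our long-period regime. Li & Pan (2026) and Liu (2026) study oracle and parallel query complexity for nonsmooth weakly convex functions.

**Techniques.** Our population objectives are variants of the chains of Carmon et al. (2020; 2021). Rarely informative samples appear in Arjevani et al. (2023), and weakly biased signs in Agarwal et al. (2012). Our communication argument builds on pointer chasing (Nisan & Wigderson, 1993; Assadi et al., 2019) and distributed detection of a planted coordinate (Shamir, 2014; Braverman et al., 2016). Our algorithms adapt SARAH (Nguyen et al., 2017) and accelerated variance reduction (Allen-Zhu, 2017; Zhou et al., 2018). As in Lee et al. (2017), one worker at a time takes the local steps.

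## 3. Preliminary

We look for a point with small gradient for
$$F(x)=\mathbb E_{\xi\sim\mathcal D}[F_\xi(x)],\qquad x\in\mathbb R^d.$$
A differentiable function $f$ has *curvature in* $[-a,a']$ if, for all $x,y$,
$$-a\|y-x\|^2\le\langle\nabla f(y)-\nabla f(x),y-x\rangle\le a'\|y-x\|^2.$$

**Assumption 3.1** (Sample-wise curvatures)**.** Every $F_\xi$ has curvature in $[-L^-,L^+]$, where $0<L^-\le L^+$. We write $\kappa=L^+/L^-$.

**Assumption 3.2** (Bounded gap and variance)**.** $F(0)-\inf F\le\Delta$. For every $x$, $\nabla F_\xi(x)$ has mean $\nabla F(x)$ and $\mathbb E\|\nabla F_\xi(x)-\nabla F(x)\|^2\le\sigma^2$.

Hu et al. impose the curvature bounds only on $F$, so our lower bound also holds under their assumptions. Their bound on $L^-$ for compositional losses is proved sample by sample, which motivates Assumption 3.1.

**Definition 3.3** (Periodic protocol)**.** In each of $T$ rounds, each of $N$ workers draws $\tau$ new losses and sees them in full. It broadcasts $b$ bits, computed arbitrarily from these losses and all earlier messages. Anything it wishes to remember counts toward these $b$ bits. The output $\hat x$ is a function of the messages.

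**Definition 3.4** (Stored-data protocol)**.** Each of $P$ parties holds $\tau$ i.i.d. losses for the whole run. In each of $T$ rounds, every party broadcasts $b$ bits, computed arbitrarily from its losses and all earlier messages. Party 1 computes $\hat x$ from its losses and all messages.

Both models allow shared randomness. A periodic protocol is a stored-data protocol with $P=NT$, in which each party speaks once. We prove lower bounds for stored-data protocols and upper bounds for periodic ones. Throughout, $c$, $C$ and the constants in asymptotic notation are universal.

## 4. Minimum Communication Frequency

We define a noise threshold and a logarithmic factor:
$$\sigma_0^2=L^+\Delta\max\Big\{\sqrt{\frac\tau\kappa},\frac\kappa\tau\Big\},\qquad
\lambda=\begin{cases}1&\text{if }\tau\ge\kappa\log_2(2P),\\ \log_2(2P)&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *There is a polynomial $d_0$ in $T,\kappa,\log(2P),\log(2b)$ with the following property. For every $d\ge d_0$ and every stored-data protocol, there is a distribution satisfying Assumptions 3.1 and 3.2 on which, with probability at least $4/5$,*
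$$\|\nabla F(\hat x)\|^2\ge c\,\min\Big\{1,\frac{\sigma^2}{\sigma_0^2}\Big\}\min\Big\{L^-\Delta,\ \frac{\Delta\sqrt{L^+L^-}}{\lambda T\sqrt\tau}\Big\}. \tag{2}$$

The dimension depends on the message length only through $\log b$. The hard losses have very long descriptions, which is necessary because workers could otherwise broadcast their data. Some dependence on $\sigma$ is also necessary, since no communication is needed when $\sigma=0$.

For the upper bound, let
$$T_\epsilon=\frac{\Delta}{\epsilon^2}\sqrt{\frac{L^+L^-}{\tau}},\qquad T_0=\Big(1+\sqrt{\frac\kappa\tau}\Big)\log_2(2\kappa),\qquad
N_\epsilon=\begin{cases}\sigma^2/(\tau\epsilon^2)&\text{if }\tau\ge\kappa,\\ \tau+\sqrt{\kappa/\tau}\,\sigma^2/\epsilon^2&\text{if }\tau<\kappa.\end{cases}$$

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, if $N\ge CN_\epsilon$, a first-order periodic protocol achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ in $\mathcal O(T_\epsilon+T_0)$ rounds. Each message consists of $\mathcal O(d)$ real numbers.*

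The messages can be rounded, so the two theorems apply to the same model.

**Corollary 4.3.** *Suppose that $\sigma\ge\sigma_0$, $T_\epsilon\ge CT_0$ and $N\ge CN_\epsilon$. Evaluate $\lambda$ and $d_0$ at $T=\lceil T_\epsilon\rceil$ and $P=N\lceil T_\epsilon\rceil$. Let $d\ge d_0$ and $b\ge d\cdot\mathrm{poly}(T_\epsilon,\tau,\log 2N)$. Let $T^*$ be the least number of rounds in which a periodic protocol achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability $2/3$ on every distribution satisfying Assumptions 3.1 and 3.2. Then*
$$c\,T_\epsilon/\lambda\le T^*\le C\,T_\epsilon .$$

Substituting $K=\tau T^*$ in the effective step size gives $1\lesssim\gamma^2L^+L^-\tau\lesssim\lambda^2$. This is the precise form of Eq. (1).

## 5. Lower Bound

### 5.1. A Hidden Chain

Both constructions reduce to one communication problem. Let $u_1,\dots,u_H$ be independent uniform *keys* from a set $\mathcal U$ of size $M$. Each of $P$ parties holds $H$ tables of finite-valued cells. Given the keys, all cells of all parties are independent.

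One cell in table $h$ is *marked*. Its address is determined by $u_1,\dots,u_{h-1}$, and for $h\ge2$ it is an injective function of $u_{h-1}$ when the earlier keys are fixed. For party $i$, unmarked cells have a law $\mu_i$ that does not depend on the keys. The marked cell has density $p_{i,u_h}$ with respect to $\mu_i$. Thus one key tells where to look for evidence about the next. We assume that the evidence of a single party is weak:
$$\mathbb E_{\mu_i}[p_{i,a}^2]\le M^{1/4}\qquad\text{for all }i\text{ and }a\in\mathcal U. \tag{3}$$

**Lemma 5.1.** *Let $H\ge T+2$ and $\log M\ge C(T\log(2P)+\log(2bH\ell))$. After $T$ rounds of $b$-bit broadcasts, let party 1 output a list of at most $\ell$ keys. Under Eq. (3), the list contains $u_{T+2}$ with probability at most $1/10$.*

We next encode such tables as losses. The variable $x$ consists of blocks $x_j\in\mathbb R^k$. We use the Huber function and its sum over blocks:
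$$\mathsf h(r)=\begin{cases}r^2/2&r\le7,\\7r-49/2&r>7,\end{cases}\qquad \Phi(x)=\sum_j\mathsf h(\|x_j\|).$$
The function $\Phi$ has curvature in $[0,1]$.

### 5.2. Long Periods: Hiding in Noise

Let $\mathcal U\subset\{\pm k^{-1/2}\}^k$ have pairwise distances at least $1$ and size $M\ge e^{k/8}$. A greedy choice and Hoeffding's inequality give such a set. The variable is $x=(x_1,\dots,x_H)$, and $x_0=u_0$ is a fixed public element of $\mathcal U$.

We fix two smooth scalar functions. The first, $\chi$, is nonincreasing, equals $1$ on $[0,1/4]$ and vanishes on $[1/3,\infty)$. The second, $\varrho$, satisfies $0\le\varrho\le3$ and $|\varrho'|\le1$, equals $r$ on $[0,2]$ and vanishes on $[6,\infty)$. We set
$$\psi(y)=\chi(\|y\|),\qquad \rho(y)=\varrho(\|y\|)\,y/\|y\|,\qquad\rho(0)=0.$$

Let $\delta\in(0,1]$. For every $h\le H$ and $a\in\mathcal U$, draw independent signs
$$(\omega^0_{h,a},\omega_{h,a})\in\{\pm1\}\times\{\pm k^{-1/2}\}^k.$$
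Their mean is $\delta(1,u_h)$ if $a=u_{h-1}$, and zero otherwise. Independently, the sample is *active* ($Z=1$) with probability $1/\kappa$, and $Z=0$ otherwise. The loss is
$$\begin{aligned}
f_\omega(x)&=-\sum_{h=1}^H\sum_{a\in\mathcal U}\psi(x_{h-1}-a)\big(3\omega^0_{h,a}+\langle\omega_{h,a},\rho(x_h)\rangle\big),\\
\tilde F_\xi(x)&=\tfrac\delta2\|x\|^2+\kappa Z\,\big(C_0\Phi(x)+f_\omega(x)\big)-C_0\Phi(x).
\end{aligned}\tag{4}$$
Adding $C_0\Phi$ makes the random term convex. Multiplying it by $\kappa$ then uses only positive curvature.

**Lemma 5.2.** *For a universal constant $C_0\ge1$, the losses in Eq. (4) have curvature in $[-C_0,3C_0\kappa]$ and gradient variance at most $64C_0^2\kappa H$. Their mean is $\delta G$, where*
$$G(x)=\sum_{h=1}^H\Big[\tfrac12\|x_h\|^2-\psi(x_{h-1}-u_{h-1})\big(3+\langle u_h,\rho(x_h)\rangle\big)\Big].$$

All false links cancel in expectation, and the remaining chain must be followed to its end.

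**Lemma 5.3.** *We have $G(0)-\inf G\le6H$. If $\|\nabla G(x)\|<1/4$, then $\|x_H-u_H\|\le1/4$.*

### 5.3. Short Periods: Hiding in Convex Sets

When $\tau\ll\kappa$, the links must be much stiffer than the negative curvature. We make them convex and hide each among many false links. Assume that $\tau\le\kappa/16000$, and set
$$q=\frac1{48\tau},\qquad w=\big\lfloor\pi\sqrt{q\kappa/2}\big\rfloor\ge40,\qquad \Lambda=\frac{w^2}{\pi^2},$$
$$J=32\lceil\log_2(2P)\rceil,\qquad H=T+2+\lceil w/J\rceil,\qquad S=JH,\qquad \eta=\frac{10^{-6}}{\Lambda^2S}.$$

For an integer $m\ge4/\eta^3$, consider the tree with layers $V_s=[m]^s$, $0\le s\le S$. The keys lie in $\mathcal U=[m]^J$. Their concatenation is a leaf, whose ancestor in layer $s$ we call $v_s$. Give all nodes unit vectors $e_v\in\mathbb R^k$ with $|\langle e_v,e_{v'}\rangle|\le\eta^2/2$ for $v\ne v'$. Random sign vectors achieve this with $k=\mathcal O(\eta^{-4}S\log m)$.

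For $s\ge1$, $A\subset V_s$ and $z\in\mathbb R^{2k}$, define
$$\mathcal K_A=\operatorname{conv}\big(\{0\}\cup\{(e_{\mathrm{parent}(v)},e_v):v\in A\}\big),\qquad \phi_A(z)=\mathsf h(\operatorname{dist}(z,\mathcal K_A)).$$

A sample activates each residue class modulo $J$ independently with probability $q$. Let $Z_s$ indicate that the class of $s$ is active. Independently, the random set $A_s\subset V_s$ contains $v_s$, and contains each other node independently with probability $m^{-2}$. For $x=(x_0,\dots,x_S)$, the loss is
$$\tilde F_\xi(x)=\frac\Lambda q\sum_{s=1}^SZ_s\,\phi_{A_s}(x_{s-1},x_s)-\Phi(x)-w\langle e_{v_0},x_0\rangle. \tag{5}$$
A fixed point is unlikely to be aligned with any sampled false link. The mean loss $\tilde F$ is therefore close to
$$G(x)=\Lambda\sum_{s=1}^S\phi_{\{v_s\}}(x_{s-1},x_s)-\Phi(x)-w\langle e_{v_0},x_0\rangle .$$

**Lemma 5.4.** *The losses in Eq. (5) have curvature in $[-1,\kappa]$ and gradient variance at most $\kappa^2S/\tau$. Moreover, $\tilde F(0)-\inf\tilde F\le24S$, and $\|\nabla\tilde F-\nabla G\|\le1/100$ everywhere.*

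**Lemma 5.5.** *If $\|\nabla G(x)\|<\sqrt w/10$, then every block has norm below $2$, and $\langle x_s,e_{v_s}\rangle\ge1$ for some $s\ge S-w$.*

In both constructions, a nearly stationary point reveals $u_{T+2}$ up to a short list. Theorem 4.1 follows from Lemma 5.1 after rescaling, as shown in Appendix B.3.

## 6. Matching Algorithms

### 6.1. Long Periods

The product $L^+L^-$ enters the upper bound through a standard inequality.

**Lemma 6.1.** *Under Assumption 3.1, the difference $g=\nabla F_\xi(y)-\nabla F_\xi(x)$ satisfies*
$$\|g\|^2\le(L^+-L^-)\langle g,y-x\rangle+L^+L^-\|y-x\|^2.$$

Along a recursive gradient estimate, the first term telescopes. Only the second accumulates during a period, which leads to the condition $\gamma^2L^+L^-\tau=\mathcal O(1)$.

> **Algorithm 1** Recursive Local Steps ($\tau\ge\kappa$)
>
> **Input:** an integer $R\ge1$. Set $z_0=0$, $\gamma=1/(16\sqrt{\tau L^+L^-})$ and $\tau_t=\min\{\tau,2^t\lceil\tau/\kappa\rceil\}$.
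>
> **For** $t=0,\dots,R+\lceil\log_2\kappa\rceil-1$, use two rounds:
>
> 1. The workers average $N\tau$ new gradients at $x_{t,0}=z_t$ to obtain $v_{t,0}$.
> 2. For $l=0,\dots,\tau_t-1$, worker 1 takes a new sample $\xi$ and sets
> $$x_{t,l+1}=x_{t,l}-\gamma v_{t,l},\qquad v_{t,l+1}=v_{t,l}+\nabla F_\xi(x_{t,l+1})-\nabla F_\xi(x_{t,l}).$$
> It broadcasts $z_{t+1}=x_{t,\tau_t}$.
>
> **Output:** a uniformly random $x_{t,l}$ with $l<\tau_t$. Its index is drawn in advance, and worker 1 broadcasts it in that period.

**Theorem 6.2.** *Under Assumptions 3.1 and 3.2, if $\tau\ge\kappa$, Algorithm 1 uses $2(R+\lceil\log_2\kappa\rceil)$ rounds and satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{48\Delta\sqrt{L^+L^-}}{R\sqrt\tau}+\frac{2\sigma^2}{N\tau}.$$

### 6.2. Short Periods

For $\tau<\kappa$, the optimal effective step size exceeds $1/L^+$, so we use acceleration. Given a center $z$, let $\Psi_\xi(x)=F_\xi(x)+L^-\|x-z\|^2$ and $\Psi=\mathbb E\Psi_\xi$. Each $\Psi_\xi$ is $L^-$-strongly convex and $3L^+$-smooth.

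> **Algorithm 2** $\mathrm{Solve}(z,\tilde x_0)$ ($\tau<\kappa$, $N\ge\tau$)
>
> Set $\gamma=1/(12L^+)$, $\theta=\sqrt{\tau/(12\kappa)}$, $E=\lceil4/\theta\rceil$ and $y=\tilde x_0$.
>
> **For** $t=0,\dots,E-1$, use two rounds:
>
> 1. Form $\tau$ disjoint groups of $\lfloor N/\tau\rfloor$ workers. Group $l$ averages its new gradients to obtain an estimate $\hat g_l$ of $\nabla\Psi(\tilde x_t)$.
> 2. For $l=1,\dots,\tau$, worker 1 takes a new sample $\xi$ and sets
> $$x=\theta y+(1-\theta)\tilde x_t,\qquad g=\nabla\Psi_\xi(x)-\nabla\Psi_\xi(\tilde x_t)+\hat g_l,$$
> $$x_l^+=x-\gamma g,\qquad y\leftarrow y-(\gamma/\theta)g.$$
> It broadcasts $y$ and $\tilde x_{t+1}=\frac1\tau\sum_lx_l^+$.
>
> **Output:** $\bar x=\frac1E\sum_{t=1}^E\tilde x_t$.

**Lemma 6.3.** *Under Assumptions 3.1 and 3.2, with $\zeta=2\gamma\sigma^2/(\theta N)$, Algorithm 2 satisfies*
$$\mathbb E\Psi(\bar x)-\min\Psi\le\tfrac12\big(\Psi(\tilde x_0)-\min\Psi\big)+\zeta .$$

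The outer method sets $z_0=0$ and $z_{j+1}=\mathrm{Solve}(z_j,z_j)$, and stops at a uniformly random $j\in\{0,\dots,R-1\}$. Starting from $z_j$, it then applies $\mathrm{Solve}(z_j,\cdot)$ another $\lceil\log_2\kappa\rceil$ times and returns the result.

**Theorem 6.4.** *Under Assumptions 3.1 and 3.2, if $\tau<\kappa$ and $N\ge\tau$, this method uses at most $30\sqrt{\kappa/\tau}\,(R+\lceil\log_2\kappa\rceil)$ rounds and satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{132L^-\Delta}{R}+125\sqrt{\frac\kappa\tau}\,\frac{\sigma^2}{N}.$$

## 7. Conclusion

For high-dimensional, sufficiently noisy problems with many workers, the number of rounds needed for high accuracy is $\sqrt{L^+L^-/\tau}\,\Delta/\epsilon^2$, up to at most one logarithm. At a given speed, mild negative curvature thus reduces the communication frequency in proportion, and neither larger messages nor local computation gives a further polynomial gain. We have not determined whether the logarithm is necessary for short periods, nor the exact rate for $\sigma<\sigma_0$ or for few workers.

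## References

Agarwal, A., Bartlett, P., Ravikumar, P., and Wainwright, M. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Assadi, S., Chen, Y., and Khanna, S. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

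Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I and II. *Mathematical Programming*, 2020 and 2021.

Condat, L. and Richtárik, P. Convergence analysis of the PAGE stochastic algorithm for weakly convex finite-sum optimization. Preprint, 2025.

Hu, Z., Wu, X., and Huang, H. Beyond Lipschitz smoothness: A tighter analysis for nonconvex optimization. In *ICML*, 2023.

Lan, G. and Yang, Y. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. *SIAM Journal on Optimization*, 2019.

Lan, G., Ouyang, Y., and Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

Lee, J., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

Li, J. and Pan, S. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

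Liu, K. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.

Murata, T. and Suzuki, T. Bias-variance reduced local SGD for less heterogeneous federated learning. In *ICML*, 2021.

Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. In *NeurIPS*, 2022.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. In *SODA*, 2020.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In *COLT*, 2021.

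Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. In *ICML*, 2019.

Zhou, K., Shang, F., and Cheng, J. A simple stochastic variance reduced algorithm with fast convergence rates. In *ICML*, 2018.

## A. The hidden chain

*Proof of Lemma 5.1.* Condition on the shared randomness, and treat the output list as a message of party 1 in round $T+1$. All messages of one party together take at most $2^B$ values, where $B=Tb+\ell\log_2(M+1)$. Put $\varepsilon=\sqrt B\,M^{-1/4}$.

Say that a party has *depth* $h$ if its first $h$ tables have their marked cells, while every cell in its later tables has law $\mu_i$. The real inputs have depth $H$. An input of depth $h$ depends only on $u_1,\dots,u_h$.

**One party.** Fix $h\ge2$ and $u_1,\dots,u_{h-2}$. Let $f$ be a fixed function of the input of party $i$, with at most $2^B$ values. We claim that
$$\mathbb E_{u_{h-1},u_h}\,\mathrm{TV}\big(f\text{ at depth }h,\ f\text{ at depth }h-1\big)\le\varepsilon. \tag{6}$$

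Write the input as $(Y,Y')$, where $Y$ is table $h$. Let $\mathsf Q$ be the law of $Y'$ at depth $h-2$. If $u_{h-1}=a$, then $Y'$ has the same law at depths $h-1$ and $h$. Its density $p'_a$ with respect to $\mathsf Q$ satisfies $\mathbb E_{\mathsf Q}[(p'_a)^2]\le M^{1/4}$ by Eq. (3).

Let $Y_a$ be the cell of table $h$ that is marked when $u_{h-1}=a$. For fixed $y'$, let $I_a(y')$ be the mutual information, in nats, between $Y_a$ and $f(Y,y')$ when all cells of $Y$ have law $\mu_i$. These cells are distinct and independent, so $\sum_aI_a(y')\le B$.

Marking $Y_a$ reweights the conditional laws of $f$ by $p_{i,u_h}(Y_a)$. For fixed $y'$, this changes the law of $f$ by at most
$$\mathbb E\big[p_{i,u_h}(Y_a)\,\mathrm{TV}(\mathrm{Law}(f\mid Y_a),\mathrm{Law}(f))\big]\le M^{1/8}\sqrt{I_a(y')},$$
by the Cauchy–Schwarz and Pinsker inequalities. Using Cauchy–Schwarz again, the left side of Eq. (6) is at most
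$$M^{1/8}\,\mathbb E_a\mathbb E_{\mathsf Q}\big[p'_a\sqrt{I_a}\big]\le M^{1/4}\sqrt{B/M}=\varepsilon .$$

**Several parties.** Let $\Pi_r$ be the messages of the first $r$ rounds. Let $\varepsilon_r$ be the largest total variation distance between the laws of $(u,\Pi_r)$ under two assignments of depths in which every party has depth at least $r$. Then $\varepsilon_0=0$. We show that
$$\varepsilon_r\le P(2\varepsilon_{r-1}+H\varepsilon). \tag{7}$$
It suffices to prove the bound $2\varepsilon_{r-1}+H\varepsilon$ for assignments that differ only at one party $i$. Let $m_i$ be its message in round $r$.

The inputs consistent with a transcript form a product set. Hence, given $(u,\Pi_{r-1})$, the inputs remain independent, and the conditional law of each depends only on its own depth. We use this twice.

First, the other messages of round $r$ are generated by the same kernel under both assignments. So it suffices to compare the laws of $(u,\Pi_{r-1},m_i)$.

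Second, lower all depths except that of party $i$ to $r-1$, in both assignments. This does not change the kernel that generates $m_i$ from $(u,\Pi_{r-1})$. Each of the two laws therefore moves by at most $\varepsilon_{r-1}$.

Now the other inputs depend only on $u_1,\dots,u_{r-1}$. Once we condition on them, $(\Pi_{r-1},m_i)$ is a function of the input of party $i$. It is determined by that party's own messages, so it has at most $2^B$ values. Change the depth of party $i$ one unit at a time. Each change is between some $h-1\ge r$ and $h$, so $u_{h-1}$ and $u_h$ are independent of the conditioning. By Eq. (6), each change costs at most $\varepsilon$. This proves Eq. (7).

It follows that $\varepsilon_{T+1}\le(2P)^{T+1}H\varepsilon$. When all depths equal $T+1$, the list is independent of $u_{T+2}$. The real success probability is thus at most
$$\ell/M+(2P)^{T+1}H\sqrt B\,M^{-1/4},$$
which is at most $1/10$ under the condition on $M$. □

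## B. Lower bound

### B.1. Long periods

*Proof of Lemma 5.2.* The maps $\psi$ and $\rho$ and their first two derivatives are bounded in operator norm, independently of $k$. For each $h$, the functions $\psi(\cdot-a)$ have disjoint supports. So the $h$-th summand of $f_\omega$ has universally bounded gradient and Hessian, and it involves only two adjacent blocks. Separating even and odd $h$ gives a universal $C_0\ge1$ with
$$\|\nabla^2f_\omega\|\le C_0,\qquad\|\nabla f_\omega\|\le C_0\sqrt H .$$

Where $\|x_h\|>6$, the function $f_\omega$ is locally independent of $x_h$. Where $\|x_h\|<7$, the $h$-th term of $\Phi$ has Hessian $I$. All terms of $\Phi$ are convex. Thus $C_0\Phi+f_\omega$ has curvature in $[0,2C_0]$, and its gradient has norm at most $8C_0\sqrt H$.

The curvature claim follows from $\delta\le1$, and the variance claim from $\mathbb E[(\kappa Z)^2]=\kappa$. Finally, $\mathbb E[\kappa Z]=1$, and only the signs with $a=u_{h-1}$ have nonzero mean. Hence the mean loss is $\delta G$. □

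*Proof of Lemma 5.3.* Since $0\le3+\langle u_h,\rho(x_h)\rangle\le6$, we have $G(0)\le0$ and $G\ge-6H$.

Suppose that $\|x_H-u_H\|>1/4$, and let $h\ge1$ be the first index with $\|x_h-u_h\|>1/4$. Then $\psi(x_{h-1}-u_{h-1})=1$, so for some $t\ge0$,
$$\nabla_{x_h}G=x_h-D\rho(x_h)^\top u_h-t\,\nabla\psi(x_h-u_h).$$
If $\|x_h\|\le2$, then $D\rho(x_h)=I$, and $-\nabla\psi(x_h-u_h)$ is a nonnegative multiple of $x_h-u_h$. The norm of this gradient is then at least $\|x_h-u_h\|>1/4$. If $\|x_h\|>2$, the last term vanishes and $\|D\rho\|\le1$, so the norm is at least $1$. □

### B.2. Short periods

We first note a counting bound. For every $\|y\|\le1$,
$$\#\{v:\langle y,e_v\rangle>\eta\}\le2/\eta^2. \tag{8}$$
Indeed, summing $j$ such vectors gives $j^2\eta^2\le\|\sum e_v\|^2\le j+j^2\eta^2/2$. Our parameters also satisfy $2\Lambda/q\le\kappa$ and $\Lambda/2\ge w+7$.

*Proof of Lemma 5.4.* The function $\phi_A$ is the Moreau envelope of $7\operatorname{dist}(\cdot,\mathcal K_A)$. It is therefore convex, $1$-smooth and $7$-Lipschitz. Each block occurs in at most two links. So the curvature lies in $[-1,2\Lambda/q]$, and the variance is at most
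$$2\cdot49\,(\Lambda/q)^2\,qS\le\kappa^2S/\tau .$$

Both components of any point of $\mathcal K_A$ have norm at most $1$, and $\mathsf h(r)\ge r-1/2$. Hence $\phi_A(x_{s-1},x_s)\ge(\|x_j\|-3/2)_+$ for both $j=s-1$ and $j=s$. This gives
$$\tilde F(x)\ge\sum_{s=0}^S\Big[\frac\Lambda2\big(\|x_s\|-\tfrac32\big)_+-7\|x_s\|\Big]-w\|x_0\|\ge-\tfrac32\big(7(S+1)+w\big)\ge-24S,$$
while $\tilde F(0)=0$.

It remains to compare $\tilde F$ with $G$. Fix $s$ and $z$. Let $D_*$ and $D$ be the distances from $z$ to $\mathcal K_{\{v_s\}}$ and $\mathcal K_{A_s}$, so that $D\le D_*$. Assume $D_*>0$, and let $\nu$ be the unit vector pointing to $z$ from its projection on $\mathcal K_{\{v_s\}}$. Then
$$D_*=\langle\nu,z\rangle-\max_{\mathcal K_{\{v_s\}}}\langle\nu,\cdot\rangle,\qquad D\ge\langle\nu,z\rangle-\max_{\mathcal K_{A_s}}\langle\nu,\cdot\rangle .$$
The first maximum is nonnegative and the second is at most $\sqrt2$. So $D_*-D\le\sqrt2$ always.

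Call $v\in V_s$ *heavy* if $\langle\nu,(e_{\mathrm{parent}(v)},e_v)\rangle>2\eta$. By Eq. (8), there are at most $2(m+1)/\eta^2$ heavy nodes. The probability that $A_s\setminus\{v_s\}$ contains one is at most $4/(m\eta^2)\le\eta$. If it contains none, then $D_*-D\le2\eta$. Thus, for every $z$,
$$0\le\phi_{\{v_s\}}(z)-\mathbb E\phi_{A_s}(z)\le7(2+\sqrt2)\eta\le24\eta .$$

The function $G-\tilde F$ therefore takes values in $[0,24\Lambda S\eta]$, and its curvature is at most $2\Lambda$. A gradient step of size $1/(2\Lambda)$ decreases it by at least $\|\nabla(G-\tilde F)\|^2/(4\Lambda)$. Hence $\|\nabla(G-\tilde F)\|^2\le96\Lambda^2S\eta\le10^{-4}$. □

*Proof of Lemma 5.5.* Let $\alpha_s=\langle x_s,e_{v_s}\rangle$. For $s\ge1$, let $\beta_s$ be $(\alpha_{s-1}+\alpha_s)/2$ clipped to $[0,1]$. The projection of $(x_{s-1},x_s)$ on $\mathcal K_{\{v_s\}}$ is $\beta_s(e_{v_{s-1}},e_{v_s})$. The gradient of $\phi_{\{v_s\}}$ is the residual of this projection times $\min\{1,7/D_s\}$, where $D_s$ is the norm of the residual.

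**All blocks are small.** Suppose that a largest block $x_s$ has norm $r\ge2$. Then all $D_j\le\sqrt2\,r$. Each link containing $x_s$ contributes at least
$$\Lambda\min\{1,7/(\sqrt2r)\}(r-1)\ge\Lambda$$
to $\langle\nabla_{x_s}G,x_s/r\rangle$. The remaining terms contribute at least $-7-w$. So $\|\nabla G\|\ge\Lambda-7-w\ge w$, a contradiction. In particular, all Huber functions are evaluated in their quadratic range.

**A difference inequality.** Let $g_s=\langle\nabla_{x_s}G,e_{v_s}\rangle$, and define $\beta_0=\alpha_0+w/\Lambda$. Direct differentiation gives
$$g_s=(2\Lambda-1)\alpha_s-\Lambda(\beta_s+\beta_{s+1}),\qquad0\le s<S .$$
If $1\le s<S$ and $\beta_s<1$, then $\alpha_{s-1}+\alpha_s\le2\beta_s$. Adding the equations for $s-1$ and $s$ yields
$$\Lambda(\beta_{s-1}-2\beta_s+\beta_{s+1})+2\beta_s\le|g_{s-1}|+|g_s|. \tag{9}$$
Over at most $w$ indices, the right sides sum to at most $2\sqrt w\|\nabla G\|<w/5$.

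**The chain starts.** Suppose that $\beta_s<1$ for all $s\ge1$. We have $(\Lambda-1)\alpha_0=g_0+w+\Lambda\beta_1\ge\Lambda\beta_1$. So $\alpha_0\ge\beta_1$ and $\Lambda(\beta_0-\beta_1)\ge w$. Summing Eq. (9) over $s=1,\dots,j$ gives $\Lambda(\beta_j-\beta_{j+1})\ge4w/5$ for $1\le j<w$. Then
$$\beta_1-\beta_w\ge\tfrac45\pi^2(1-1/w)>1,$$
which is impossible.

**The chain continues.** Let $t\ge1$ be the last index with $\beta_t=1$, and suppose that $t\le S-w$. Multiply Eq. (9) at $s=t+j$ by $\sin(\pi j/w)$ and sum over $1\le j<w$. After summation by parts, the left side is
$$\Lambda\sin\frac\pi w\,(\beta_t+\beta_{t+w})+\Big[2-\Lambda\Big(2-2\cos\frac\pi w\Big)\Big]\sum_{j=1}^{w-1}\beta_{t+j}\sin\frac{\pi j}w .$$
The bracket is positive because $\Lambda\pi^2/w^2=1$. So this expression is at least $2\Lambda/w=2w/\pi^2>w/5$, again a contradiction.

Hence $t>S-w$. Since $\alpha_{t-1}+\alpha_t\ge2$, one of these two numbers is at least $1$. □

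### B.3. Combining the constructions

*Proof of Theorem 4.1.* We use the Chernoff bound $\Pr(X\ge n)\le2^{-n}$, valid for binomial $X$ and $n\ge6\mathbb EX$.

**Rescaling.** Suppose that the losses $\tilde F_\xi$ have curvature in $[-a,a\kappa]$, gap at most $D$ and variance at most $V$. Suppose also that, over random keys, every protocol returns a point with $\|\nabla\tilde F\|\ge g$ with probability at least $4/5$. Define
$$F_\xi(x)=\mu r^2\tilde F_\xi(x/r),\qquad \mu=\min\Big\{\frac{L^-}a,\frac{\sigma^2D}{\Delta V}\Big\},\qquad r^2=\frac{\Delta}{\mu D}.$$
We may assume $\sigma>0$. These losses satisfy Assumptions 3.1 and 3.2. For any given protocol, some fixed choice of keys then gives, with probability at least $4/5$,
$$\|\nabla F(\hat x)\|^2\ge g^2\min\Big\{\frac{L^-\Delta}{aD},\frac{\sigma^2}V\Big\}. \tag{10}$$
Unused coordinates can be added to reach any larger dimension.

**Case $\tau>\kappa/16000$.** Use Eq. (4) with
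$$H=T+2,\qquad n=64000\,\lambda\tau/\kappa,\qquad\delta=1/(8\sqrt n).$$
We have $n\ge6\tau/\kappa$ and $n\ge4\log_2(2P)$. So, except with probability $1/16$, every party has at most $n$ active samples. Condition on such a pattern of active samples. It is independent of the keys.

Give each party all signs of its active samples, which determine its losses. Cell $a$ of table $h$ collects the signs indexed by $(h,a)$, and the marked address is $u_{h-1}$. The second moment of the marked density is at most
$$(1+\delta^2)^{n(k+1)}\le e^{k/32}\le M^{1/4}.$$
Lemma 5.1 thus applies with $\ell=1$ and $k=\mathcal O(T\log(2P)+\log(2b))$.

If $\|\nabla\tilde F(\hat x)\|<\delta/4$, then by Lemma 5.3 the key nearest to $\hat x_H$ is $u_{T+2}$. This has probability at most $1/16+1/10<1/5$. Now apply Eq. (10) with $a=3C_0$, $D=6\delta H$, $V=64C_0^2\kappa H$ and $g=\delta/4$. We obtain
$$\|\nabla F(\hat x)\|^2\ge c\min\Big\{\frac{\Delta\sqrt{L^+L^-}}{T\sqrt{\lambda\tau}},\ \frac{\sigma^2}{\lambda T\tau}\Big\}.$$
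This implies Eq. (2), because $\lambda\ge1$ and $\sigma_0^2\ge\Delta\sqrt{\tau L^+L^-}$. The dimension is $Hk$.

**Case $\tau\le\kappa/16000$.** Use Eq. (5). Call a sample together with one of its active residue classes an *active pair*. The number of active pairs of a party is binomial with mean $J/48$. Except with probability $1/16$, it is at most $J/8$ for every party. Condition on such a pattern, and give each party the sets $A_s$ of its active layers.

Table $h$ has one cell for each node of layer $J(h-1)$. For each active pair, the cell records which descendants of this node belong to $A_s$. Here $s$ is the layer of that residue class in $(J(h-1),Jh]$. The marked address is $(u_1,\dots,u_{h-1})$.

Marking forces one entry per active pair to equal $1$, at a position determined by $u_h$. Without marking, each such entry equals $1$ with probability $m^{-2}$. So the second moment of the marked density is at most $(m^2)^{J/8}=M^{1/4}$.

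Given $\hat x$, party 1 forms a list. If some block has norm at least $2$, the list is empty. Otherwise, it contains the $(T+2)$-th key of every node $v\in V_s$ with $s\ge S-w$ and $\langle\hat x_s,e_v\rangle\ge1$. This is well defined since $S-w\ge J(T+2)$. By Eq. (8), the list has size at most $\ell=\lceil2(w+1)/\eta^2\rceil$.

If $\|\nabla\tilde F(\hat x)\|<\sqrt w/20$, then Lemmas 5.4 and 5.5 show that the list contains $u_{T+2}$. We can choose $m\ge4/\eta^3$ with $\log m=\mathcal O(T\log(2P)+\log(2b\kappa))$ so that Lemma 5.1 applies. The event then has probability below $1/5$, and the dimension $(S+1)k$ is polynomial in the stated quantities.

Apply Eq. (10) with $a=1$, $D=24S$, $V=\kappa^2S/\tau$ and $g^2=w/400$. This gives
$$\|\nabla F(\hat x)\|^2\ge c\,\frac wS\,L^-\Delta\,\min\Big\{1,\frac{\sigma^2}{\sigma_0^2}\Big\}.$$
Finally, $S\le J(T+3)+w$, $J=\mathcal O(\lambda)$ and $w\asymp\sqrt{\kappa/\tau}$. Thus $w/S\ge c\min\{1,\sqrt{\kappa/\tau}/(\lambda T)\}$, which proves Eq. (2). □

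## C. Matching algorithms

### C.1. Long periods

*Proof of Lemma 6.1.* The function $F_\xi+\frac{L^-}2\|\cdot\|^2$ is convex and $(L^++L^-)$-smooth. Cocoercivity gives
$$\|g+L^-(y-x)\|^2\le(L^++L^-)\langle g+L^-(y-x),y-x\rangle .$$
Expanding both sides proves the claim. □

*Proof of Theorem 6.2.* Let $c_0=1/16$, $a=\gamma L^+\le c_0$ and $\nu=\sigma^2/(N\tau)$. Note that $\gamma^2L^+L^-\tau=c_0^2$. Write $g_{t,l}=v_{t,l+1}-v_{t,l}$, and define
$$A_t=\mathbb E\|v_{t,0}\|^2,\qquad V_t=\sum_{l<\tau_t}\mathbb E\|v_{t,l}\|^2,\qquad Q_t=\sum_{l<\tau_t}\mathbb E\|g_{t,l}\|^2.$$
Within a period, the estimation error is a martingale. Hence, for $l\le\tau_t$,
$$\mathbb E\|v_{t,l}-\nabla F(x_{t,l})\|^2\le\nu+Q_t. \tag{11}$$

By Lemma 6.1,
$$\|g_{t,l}\|^2\le\frac{\gamma(L^+-L^-)}2\big(\|v_{t,l}\|^2-\|v_{t,l+1}\|^2+\|g_{t,l}\|^2\big)+\gamma^2L^+L^-\|v_{t,l}\|^2.$$
Summing over $l$ and absorbing the $\|g_{t,l}\|^2$ terms gives
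$$\tau_tQ_t\le a\tau_tA_t+2c_0^2V_t. \tag{12}$$

We next control $A_t$ by the previous period. The map $x\mapsto x-\gamma\nabla F_\xi(x)$ is $(1+\gamma L^-)$-Lipschitz. Applying it to $x_{t,l}$ and $x_{t,l+1}$ gives $\|v_{t,l+1}\|^2\le(1+3\gamma L^-)\|v_{t,l}\|^2$. Therefore
$$\mathbb E\|v_{t,\tau_t}\|^2\le\mathbb E\|v_{t,l}\|^2+3\gamma L^-V_t\qquad\text{for every }l<\tau_t.$$
Averaging over $l$ yields $a\tau_t\mathbb E\|v_{t,\tau_t}\|^2\le(c_0+3c_0^2)V_t$. By Eq. (11), $A_{t+1}\le3\nu+2\mathbb E\|v_{t,\tau_t}\|^2+2Q_t$. Since $\tau_{t+1}\le2\tau_t$,
$$a\tau_{t+1}A_{t+1}\le6c_0\tau_t\nu+(4c_0+12c_0^2)V_t+4c_0\tau_tQ_t .$$
For the first period, $A_0\le\nu+2L^+\Delta$ and $\tau_0\le2\tau/\kappa$. So $a\tau_0A_0\le c_0\tau_0\nu+4c_0^2\Delta/\gamma$.

Let $K=\sum_t\tau_t$, $V=\sum_tV_t$ and $Q=\sum_t\tau_tQ_t$. Summing Eq. (12) gives
$$(1-4c_0)Q\le4c_0^2\Delta/\gamma+7c_0K\nu+(4c_0+14c_0^2)V,$$
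and hence $Q\le\Delta/\gamma+K\nu+V/2$.

The upper curvature bound gives, for each step,
$$F(x-\gamma v)\le F(x)-\frac\gamma2\|\nabla F(x)\|^2-\frac\gamma2(1-a)\|v\|^2+\frac\gamma2\|v-\nabla F(x)\|^2.$$
Summing and using Eq. (11),
$$\sum_{t,l}\mathbb E\|\nabla F(x_{t,l})\|^2\le\frac{2\Delta}\gamma-(1-a)V+K\nu+Q\le\frac{3\Delta}\gamma+2K\nu .$$
Dividing by $K\ge R\tau$ completes the proof. □

### C.2. Short periods

*Proof of Lemma 6.3.* Let $x^*$ minimize $\Psi$, and let $\nu=2\sigma^2/N$. Given $\tilde x_t$, the estimates $\hat g_l$ are independent and unbiased, with variance at most $\nu$. Consider one local step, conditioned on the preceding steps. Put
$$D=\Psi(\tilde x_t)-\Psi(x)-\langle\nabla\Psi(x),\tilde x_t-x\rangle\ge0 .$$
The estimate $g$ is unbiased. Convexity and $3L^+$-smoothness of each $\Psi_\xi$ bound its variance by $6L^+D+\nu$.

Let $y^+$ be the updated value of $y$. Smoothness and the update rule give
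$$\mathbb E\Psi(x_l^+)\le\Psi(x)-\gamma\|\nabla\Psi(x)\|^2+\frac\gamma2\mathbb E\|g\|^2,$$
$$\frac{\theta^2}{2\gamma}\big(\mathbb E\|y^+-x^*\|^2-\|y-x^*\|^2\big)=\theta\langle\nabla\Psi(x),x^*-y\rangle+\frac\gamma2\mathbb E\|g\|^2 .$$
We have $\theta(x^*-y)=\theta(x^*-x)+(1-\theta)(\tilde x_t-x)$. By convexity, the sum of the two right sides is at most
$$\theta\Psi(x^*)+(1-\theta)\big(\Psi(\tilde x_t)-D\big)+\gamma(6L^+D+\nu).$$
The terms in $D$ can be dropped, because $6\gamma L^+=1/2\le1-\theta$.

Let $e_t=\mathbb E\Psi(\tilde x_t)-\Psi(x^*)$, and let $y_t$ be the value of $y$ at the start of iteration $t$. Average over $l$, and use convexity and $\theta^2=\gamma\tau L^-$:
$$e_{t+1}+\frac{L^-}2\mathbb E\|y_{t+1}-x^*\|^2\le(1-\theta)e_t+\frac{L^-}2\mathbb E\|y_t-x^*\|^2+\gamma\nu .$$
Strong convexity gives $\frac{L^-}2\|y_0-x^*\|^2\le e_0$. Summing over $t$ yields $\theta\sum_{t=1}^Ee_t\le2e_0+E\gamma\nu$. The claim follows from $\theta E\ge4$ and convexity. □

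*Proof of Theorem 6.4.* For the analysis, continue the sequence $z_j$ up to $z_R$. Let $\Psi_j$ have center $z_j$, and let $e_j=F(z_j)-\min\Psi_j$. Since $F\le\Psi_j$ and $F(z_j)=\Psi_j(z_j)$, Lemma 6.3 gives
$$\mathbb EF(z_{j+1})\le\mathbb EF(z_j)-\tfrac12\mathbb Ee_j+\zeta .$$
For the random stopping index, therefore, $\mathbb Ee_j\le2\Delta/R+2\zeta$. After the remaining calls, $e'=\Psi_j(\hat x)-\min\Psi_j$ satisfies $\mathbb Ee'\le\mathbb Ee_j/\kappa+2\zeta$.

With $x^*=\arg\min\Psi_j$, we can write
$$\nabla F(\hat x)=\nabla\Psi_j(\hat x)-2L^-(\hat x-x^*)-2L^-(x^*-z_j).$$
Smoothness and strong convexity bound the squared norms of these terms by $6L^+e'$, $8L^-e'$ and $8L^-e_j$. Hence
$$\mathbb E\|\nabla F(\hat x)\|^2\le42L^+\mathbb Ee'+24L^-\mathbb Ee_j\le\frac{132L^-\Delta}R+216L^+\zeta .$$
Finally, $216L^+\zeta\le125\sqrt{\kappa/\tau}\,\sigma^2/N$, and each call uses $2E\le30\sqrt{\kappa/\tau}$ rounds. □

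### C.3. Round complexity

*Proof of Theorem 4.2.* Take $R=\lceil96T_\epsilon\rceil$ in Theorem 6.2, or $R=\lceil264L^-\Delta/\epsilon^2\rceil$ in Theorem 6.4. The first error term is then at most $\epsilon^2/2$. The condition on $N$ gives the same bound for the second. □

*Proof of Corollary 4.3.* For the lower bound, consider a successful protocol with $T\le T_\epsilon$ rounds. Theorem 4.1 gives
$$\epsilon^2\ge c\min\{L^-\Delta,\ \epsilon^2T_\epsilon/(\lambda T)\}.$$
The condition $T_\epsilon\ge CT_0$ implies $\epsilon^2\le L^-\Delta/C$. For $C>1/c$, the minimum must be its second term, so $T\ge cT_\epsilon/\lambda$.

For the upper bound, apply Theorem 4.2 with accuracy $\epsilon/4$. By Markov's inequality, the output has gradient norm at most $\epsilon/2$ with probability at least $3/4$. It remains to round the messages.

Rescale so that $L^+=\epsilon=1$, and fix the samples and the random index. Each algorithm is then a circuit of depth $\mathcal O(T\tau)$. Its gates are $1$-Lipschitz gradient evaluations and linear combinations of total weight $\mathcal O(\sqrt\kappa)$. So errors in the messages are amplified by at most $2^p$, where $p=\mathcal O(T\tau\log(2\kappa))$. Likewise, every vector has norm at most $2^p\max_\xi\|\nabla F_\xi(0)\|$, with the maximum over the drawn samples.

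With probability $0.99$, this maximum is at most $\sqrt{2\Delta}+10\sigma\sqrt{NT\tau}$. Under our conditions, $\log\kappa\le T_\epsilon$, $\Delta=T_\epsilon\sqrt{\tau\kappa}$ and $\sigma^2\le N\tau$. Rounding each transmitted vector to a net of the resulting ball therefore needs only $d\cdot\mathrm{poly}(T_\epsilon,\tau,\log2N)$ bits to move the output by at most $1/2$. The rounded protocol succeeds with probability at least $0.74$. □
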